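\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Which norms can be compressed by deep random features?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leroux and Rademacher showed that a deep random sign network encodes a Euclidean point set by short binary strings whose Hamming distances determine the original distances, through a monotone function, up to a factor $1+\epsilon$. We find all finite-dimensional normed spaces $X$ in which such compression is possible. Consider $n$ points of the unit ball with minimum distance $m$. If $X$ embeds isometrically in $L_0$, then $O(\epsilon^{-2}\log^2(1/\epsilon m)\log n)$ bits per point suffice in any dimension, and for small $m$ deep random sign features attain this bound. Otherwise, for small $\epsilon$, the number of coordinates must be a power of $1/m$, even if they are real numbers chosen with knowledge of the point set. We determine the exponent. Every norm on $\R^3$ is of the first kind, whereas for $q>2$ a net in $\ell_q^4$ needs about $\sqrt n$ coordinates and a net in $\ell_q^6$ needs about $n$.

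We also determine what depth contributes. Independent random sign features of depth $\ell$, unlimited in width and in number, can recover the distances of $X$ to every accuracy if and only if $X$ embeds isometrically in $L_p$ with $p=2^{1-\ell}$. Each additional layer therefore strictly enlarges the class of recoverable norms, already in dimension three.
\end{abstract}

\section{Introduction}

Random projection followed by a sign is a standard way to turn points into bits \cite{Charikar}. The resulting strings are compared by Hamming distance, which is cheap to compute and to search by. A short code of this kind preserves distances up to an additive error. Leroux and Rademacher \cite{LR} found that composing several such layers makes the error multiplicative.

To state their result and ours, let $X=(\R^d,\|\cdot\|)$, $d\ge2$, be a normed space with unit ball $B$, and write $|\cdot|$ for the Euclidean norm. Call a map $\varphi:S\to\R^N$ a \emph{$D$-sketch} of a finite set $S\subset B$ if there is a nondecreasing function $g$ such that
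\[
\|x-y\|\le g\bigl(|\varphi(x)-\varphi(y)|\bigr)\le D\|x-y\|\qquad\text{for all distinct }x,y\in S.
\]
When $\varphi$ takes values in $\{-1,1\}^N$, it uses $N$ bits per point and $g$ is a function of the Hamming distance. A set is \emph{$m$-separated} if its distinct points are at distance at least $m$.

\begin{theorem}[\cite{LR}]\label{thm:LR}
Let $S$ be a set of $n$ Euclidean unit vectors with minimum distance $m$, and suppose $0<\epsilon<1-|\langle x,y\rangle|$ for all distinct $x,y\in S$. A composition of $\ell=\lceil\log_2\log_2\frac4m\rceil$ random sign layers with $O\bigl(\epsilon^{-2}(\log\frac4m)^{2\log_2(\pi/\sqrt2)}\log n\bigr)$ output bits is a $(1+\epsilon)$-sketch of $S$ with probability at least $(1-2/n)^\ell$.
\end{theorem}

The function $g$ in this theorem is very far from linear, so the usual obstructions to embedding a norm in $\ell_1$ do not apply to the method. Indeed, every finite metric space has a $1$-sketch if $N$ is unrestricted. This raises two questions. Which norms can be compressed to a number of bits polylogarithmic in $n$ and $1/m$? And does depth only save bits, or does it give access to geometries that shallow features cannot represent at all?

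Both answers depend on the position of $X$ in the scale of $L_s$ spaces, continued to $s\le 0$ as is customary in convex geometry \cite{KolBook}. For $0<s\le2$, ``$X$ embeds in $L_s$'' refers to a linear isometric embedding. Following \cite{KKYY}, $X$ \emph{embeds in $L_0$} if there are a random linear functional $\xi$ of dual norm one and a constant $c$ with
\begin{equation}\label{eq:L0}
\E\log|\xi(z)|=\log\|z\|-c\qquad\text{for all }z\neq0 .
\end{equation}
For $-d<s<0$, $X$ \emph{embeds in $L_s$} if $\|z\|^s$ is a positive definite distribution \cite{Kol99}. Let $s(X)$ be the largest $s\le 2$ for which $X$ embeds in $L_s$. One always has $s(X)\ge3-d$ \cite{KolBook,KKYY}, and $X$ embeds in $L_0$ exactly when $s(X)\ge0$.

Our first result is a dichotomy. It shows that if any method at all sketches a norm to every accuracy with subpolynomial length, then deep random sign features (defined in Section~\ref{sec:maps}) do so with polylogarithmic length.

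\begin{theorem}\label{thm:dichotomy}
Let $X$ be a finite-dimensional normed space.
\begin{enumerate}
\item Suppose that $X$ embeds in $L_0$. For $0<\epsilon\le1$, $0<m\le\frac12$ and $n\ge2$ there is a random map $\varphi:B\to\{-1,1\}^N$ with
\[
N=O\Bigl(\frac{\log n}{\epsilon^2}\log^2\frac1{\epsilon m}\Bigr)
\]
that is a $(1+\epsilon)$-sketch of any given $m$-separated set of $n$ points with probability at least $1-1/n$. If $m\le m_0(X,\epsilon)$, one can take $\varphi$ to consist of $O(\epsilon^{-2}\log^2(1/m)\log n)$ independent sign features of depth $1+\lceil\log_2\log\frac2m\rceil$. The implied constants are absolute.
\item Suppose that $X$ does not embed in $L_0$. There are $\epsilon,c>0$ such that, for every small $m$, some $m$-separated subset of $B$ has no $(1+\epsilon)$-sketch in $\R^N$ with $N\le m^{-c}$.
\end{enumerate}
\end{theorem}

We can find the exponent in the second case, and at large distortions as well as small ones. Let $N_X(m,D)$ be the least $N$ such that every $m$-separated subset of $B$ has a $D$-sketch in $\{-1,1\}^N$. Let $s_D(X)$ be defined like $s(X)$, except that the norm may first be replaced by a homogeneous function within a factor $D$ of it (see Section~\ref{sec:prelim}). The function $D\mapsto s_D(X)$ is nondecreasing and right-continuous, and $s_1(X)=s(X)$. Put
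\[
\gamma_D(X)=\min\bigl\{2\max\{-s_D(X),0\},\ d\bigr\}.
\]

\begin{theorem}\label{thm:exponent}
For $1\le D_0<D$ and $m\to0$,
\[
m^{-\gamma_D(X)+o(1)}\le N_X(m,D)\le m^{-\gamma_{D_0}(X)-o(1)} .
\]
Hence $N_X(m,D)=m^{-\gamma_D(X)+o(1)}$ for all but countably many $D>1$, and the exponent tends to $\gamma_1(X)$ as $D\to1$. The lower bound holds for every maximal $m$-separated subset of $B$, and for sketches with real coordinates.
\end{theorem}

For example, $s(\ell_q^d)=3-d$ for all $2<q\le\infty$ \cite{Mis,Kol91,Kol99,KKYY}. A maximal $m$-separated set has $n=\Theta(m^{-d})$ points. In the limit of small $\epsilon$, the optimal length of its sketch is as follows, with powers of $n$ understood up to a factor $n^{o(1)}$.
\[
\begin{array}{c|cccc}
\ell_q^d,\ q>2 & d\le3 & d=4 & d=5 & d\ge6\\ \hline
\rule{0pt}{2.6ex}\text{bits per point} & \operatorname{polylog} n & n^{1/2} & n^{4/5} & n
\end{array}
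\]
The first column holds for every norm. In high dimension the polynomial lower bound is not confined to small $\epsilon$. For $2<q<\infty$ it persists for all $D<c\,d^{1/2-1/q}/\sqrt q$ (Lemma~\ref{lem:lq}), while at $D=d^{1/2-1/q}$ one may simply use the Euclidean norm.

The negative values of $s(X)$ thus govern the number of bits. The positive values govern the depth.

\begin{theorem}\label{thm:depth}
Let $\ell\ge1$ and $\alpha=2^{1-\ell}$.
\begin{enumerate}
\item Suppose that $X$ embeds in $L_\alpha$. For all $\epsilon,m>0$ there is a sign feature of depth $\ell$ such that $O_{X,\ell,\epsilon,m}(\log n)$ independent copies of it form a $(1+\epsilon)$-sketch of any given $m$-separated set of $n$ points with probability at least $1-1/n$.
\item Suppose that $s_D(X)<\alpha$, which holds for some $D>1$ whenever $X$ does not embed in $L_\alpha$. There is a finite set $S\subset B$ such that, for every sign feature of depth $\ell$ and every $N$, the probability that $N$ independent copies form a $D$-sketch of $S$ is at most $1/2$.
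\item In any $X$, let $\|z_0\|=1$ and $S=B\cap m\mathbb Z z_0$. If $N$ sign features of depth $\ell$, independent or not, form a $D$-sketch of $S$ with probability greater than $1/2$, then $N\ge\frac12\lfloor 1/(2Dm)\rfloor^{\alpha}$.
\end{enumerate}
\end{theorem}

Kalton and Zymonopoulou \cite{KZ} showed that for every $p<2$ and $d\ge3-p$ there is a $d$-dimensional normed space with $s(X)=p$. So every positive number occurs as an exponent $\gamma_1(X)$. Moreover, for every $\ell$ there is a norm on $\R^3$ for which depth $\ell+1$ succeeds and depth $\ell$ fails at every width. For $\ell_\infty^3$ no bounded depth succeeds. By part (iii), polylogarithmic length requires depth $(1-o(1))\log_2\log(1/m)$ in every normed space, so the depth in Theorem~\ref{thm:dichotomy} is asymptotically optimal.

The proofs of Theorems~\ref{thm:dichotomy}, \ref{thm:exponent} and~\ref{thm:depth} are completed in Section~\ref{sec:limits}.

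\subsection{The features and the recovery of $\|x-y\|$}\label{sec:maps}

We take $\sign(0)=1$. A \emph{Gaussian sign network} is a finite acyclic network with two kinds of neurons. An input neuron computes $\sign(\xi(x)-b)$ for an arbitrary linear functional $\xi$ and number $b$. Constant neurons are allowed, and they supply biases. Every other neuron computes the sign of a weighted sum of earlier neurons. All the weights in these sums are independent centered Gaussians, with arbitrary positive variances. The depth of a neuron is the largest number of neurons on a path ending at it.

A \emph{sign feature of depth $\ell$} is the random function $B\to\{-1,1\}$ computed by a neuron of depth at most $\ell$. The graph, the variances, the input neurons and the output neuron may be drawn from any distribution before the weights are sampled. Each output bit in Theorem~\ref{thm:LR} is a feature of this kind.

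For any random function $\sigma:B\to\{-1,1\}$, let $P(x,y)=\prob(\sigma(x)\ne\sigma(y))$. We say that $\sigma$ has \emph{margin $\delta$ at $(m,D)$} if
\[
P(x',y')\ge P(x,y)+\delta\qquad\text{whenever }\|x-y\|\ge m\text{ and }\|x'-y'\|>D\|x-y\|.
\]
Our random maps $\varphi$ consist of independent copies of such a function. The fraction of bits in which $\varphi(x)$ and $\varphi(y)$ differ estimates $P(x,y)$, and an estimate with error below $\delta/3$ determines $\|x-y\|$ up to a factor $D$.

\subsection{Intuition behind the results}

Suppose that two inputs disagree on a fraction $\rho$ of one layer. A neuron joined to that layer by standard Gaussian weights then separates them with probability
\[
\Gamma(\rho)=\tfrac1\pi\arccos(1-2\rho)=\tfrac2\pi\arcsin\sqrt\rho .
\]
So each layer after the first roughly takes a square root. If a deep network is fed a single projection $\xi(x)$, its output separates $x$ from $y$ with probability roughly proportional to $|\xi(x-y)|^\alpha$, where $\alpha=2^{1-\ell}$. Averaging over $\xi$ gives the $\alpha$th power of an $L_\alpha$ norm. For large depth, $t^\alpha\approx1+\alpha\log t$, and we arrive at \eqref{eq:L0}. This is where our architecture differs from that of \cite{LR}: we average over directions after the deep layers, and not before them.

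If $X$ only embeds in $L_s$ with $s<0$, the available kernel is $(\|x-y\|/m)^s$. At unit distance it varies by about $m^{|s|}$, and detecting that variation takes about $m^{-2|s|}$ bits.

The main work is to show that nothing better exists. A sketch is given only on a finite set, and its decoder $g$ may be arbitrarily irregular. We magnify the sketch at a carefully chosen scale and average it over translations and dilations. This produces an exact power law, whose exponent can be at most $s_D(X)$. If that number is negative, distances in the sketch must level off polynomially fast. The images of short, distant segments are then almost orthogonal, which forces a large dimension. For networks of depth $\ell$ we prove an opposite bound: $P$ grows at least like the $\alpha$th power of the distance. The two bounds are compatible only if $s_D(X)\ge\alpha$.

\subsection{Previous work on random features and sketches}

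Compositions of the kernel of a sign neuron were studied by Cho and Saul \cite{ChoSaul}. The idea of inverting such a composition to obtain relative error is due to Leroux and Rademacher \cite{LR}. Binary codes whose Hamming distance follows a nonlinear function of Euclidean distance also appear in \cite{RL,BRM}. Depth separations such as \cite{ES} show that a shallow network must be very wide. In Theorem~\ref{thm:depth} the weights are random, and no width is enough.

Indyk \cite{Indyk} gave $(1+\epsilon)$-approximate sketches for $\ell_p$, $0<p\le2$. Andoni, Krauthgamer and Razenshteyn \cite{AKR} proved a converse for arbitrary protocols: if $k$ bits suffice to decide distance thresholds in $X$ with approximation $D$, then $X$ embeds linearly in $\ell_{1-\eta}$ with distortion $O(kD/\eta)$. Their model is more general than ours, but their conclusion loses a factor $k$, so it does not distinguish between norms of one fixed dimension. Our characterization loses nothing in the distortion.

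A $D$-sketch is the same thing as an ordinal embedding with relaxation $D$ in the sense of Alon et al.\ \cite{ABD}. Polynomial lower bounds on the dimension of ordinal embeddings are known for worst-case metrics \cite{BL,ABD,CI}, and logarithmic dimension with real coordinates is possible for $\ell_p$, $1\le p\le2$ \cite{BDH}. Theorem~\ref{thm:exponent} gives the exponent for each individual norm.

\subsection{Positive definite functions of a norm}

The closest result to our lower bounds is due to Koldobsky \cite{Kol09}, who proved a conjecture of Lisitsky: if $f$ is continuous and nonconstant and $f(\|\cdot\|)$ is positive definite on all of $\R^d$, then $X$ embeds in $L_0$. The last step in our proof of Theorem~\ref{thm:growth}, an average over dilations with a slowly decaying weight, extends his argument from exponent zero to arbitrary exponents. Averaging over translations goes back to \cite{AMM}, and the rank inequality we use is the one in \cite{Alon}.

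Koldobsky's theorem concerns exact kernels at all scales and gives no bound on dimension. Its converse is false, since $\ell_\infty^3$ embeds in $L_0$ but admits no such $f$ \cite{Mis}. Theorem~\ref{thm:dichotomy} shows that for sketching, the $L_0$ condition is both necessary and sufficient.

\subsection{Compression beyond monotone decoding}

Our lower bounds concern sketches in which a larger distance between codes indicates a larger distance between points. This is what allows the codes to stand in for the points in a similarity search. With an unrestricted decoder, one can store rounded coordinates in $O(d\log(1/\epsilon m))$ bits in any norm, and much more is known for Euclidean distance \cite{KOR,IW}. We do not optimize the power of $\log(1/m)$ or the widths of the hidden layers. The constants in Theorem~\ref{thm:growth} come from compactness and are not explicit.

\subsection{Outline of the paper}

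Section~\ref{sec:construction} gives the three constructions behind the upper bounds. Section~\ref{sec:limits} proves the growth bound for arbitrary sketches and deduces the main theorems. Auxiliary facts are proved in Appendix~\ref{sec:appendix}.

\subsection{Notation and preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown. By comparing volumes, an $r$-separated subset of $RB$ has at most $(1+2R/r)^d$ points, and a maximal one has at least $(R/r)^d$. A map $\varphi$ is a $D$-sketch of $S$ if and only if, for pairs of distinct points of $S$,
\begin{equation}\label{eq:order}
\|x'-y'\|>D\|x-y\|\quad\Longrightarrow\quad|\varphi(x')-\varphi(y')|>|\varphi(x)-\varphi(y)| .
\end{equation}
For the ``if'' direction take $g(t)=\max\{\|x-y\|:|\varphi(x)-\varphi(y)|\le t\}$.

A locally integrable function $F$ on $\R^d$ has \emph{negative type} if $\iint F(a-b)f(a)f(b)\,da\,db\le0$ for every bounded, compactly supported real $f$ with $\int f=0$. Put
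\[
\Lambda_s(r)=\int_1^ru^{s-1}\,du,
\]
so that $\Lambda_s(r)=(r^s-1)/s$ for $s\neq0$ and $\Lambda_0=\log$. A \emph{$D$-gauge} is an even measurable function $\nu$, homogeneous of degree one, with $\|z\|/D\le\nu(z)\le\|z\|$. A number $s>-d$ is \emph{$D$-admissible} if $\Lambda_s\circ\nu$ has negative type for some $D$-gauge $\nu$. We define $s_D(X)$ to be the largest $D$-admissible number. Lemmas~\ref{lem:scale} and~\ref{lem:standard} show that it exists and has the properties stated above.

Since $\Lambda_s(cr)=\Lambda_s(r)+r^s\Lambda_s(c)$, the functions $\Lambda_s\circ\nu$ are exactly the functions
\begin{equation}\label{eq:gauge}
\Lambda_s(\|z\|)-\|z\|^s\,b(z/\|z\|),\qquad b\text{ even and measurable},\quad 0\le b\le-\Lambda_s(1/D).
\end{equation}

\section{The construction of the maps}\label{sec:construction}

We first record how a margin yields a sketch.

\begin{lemma}\label{lem:margin}
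Suppose that $\sigma$ has margin $\delta>0$ at $(m,D)$, and let $N\ge14\delta^{-2}\log n$. Then $N$ independent copies of $\sigma$ form a $D$-sketch of any given $m$-separated set $S$ of $n$ points with probability at least $1-1/n$. The decoder does not depend on $S$.
\end{lemma}

\begin{proof}
Let $t$ be the fraction of copies that separate $x$ from $y$. By Hoeffding's inequality, $|t-P(x,y)|<\delta/3$ except with probability $2e^{-2N\delta^2/9}\le2n^{-3}$. So this holds for all pairs in $S$ with probability at least $1-1/n$. Decode $t$ as
\[
\sup\{\|x'-y'\|: x',y'\in B,\ P(x',y')\le t+\delta/3\}.
\]
This is nondecreasing in $t$ and at least $\|x-y\|$. Every pair in the supremum has $P(x',y')<P(x,y)+\delta$, so the value is at most $D\|x-y\|$.
\end{proof}

The first construction applies one sign neuron to a Gaussian field. It works for every admissible $s\le0$.

\begin{theorem}\label{thm:field}
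Let $s\le0$ be $D_0$-admissible and let $0<\epsilon,m\le1$. There is a random function with margin $2^s\epsilon/(36M)$ at $(m,(1+\epsilon)D_0)$, where $M\le1+\log\frac{24D_0}{\epsilon m}$ if $s=0$, and $M=O_{d,s,D_0,\epsilon}(m^{s})$ if $s<0$.
\end{theorem}

\begin{proof}
Let $F=\Lambda_s\circ\nu$ have negative type, where $\nu$ is a $D_0$-gauge. Let $U,U'$ be independent and uniform in $B$, put $\eta=\epsilon m/8$, and define
\begin{equation}\label{eq:mollify}
F_\eta(z)=\E F\bigl(z+\eta(U-U')\bigr),\qquad K_\eta=F_\eta-F_\eta(0).
\end{equation}
By Lemma~\ref{lem:scale}(i), $K_\eta\ge0$ and $e^{-tK_\eta}$ is positive definite for all $t>0$. The triangle inequality gives
\begin{equation}\label{eq:sandwich}
\Lambda_s\Bigl(\frac{\|z\|-2\eta}{D_0}\Bigr)\le F_\eta(z)\le\Lambda_s(\|z\|+2\eta),
\end{equation}
where the first inequality requires $\|z\|>2\eta$. For $u\le 1$ we have $\prob(\|U-U'\|\le u)\le u^d=\prob(\|U\|\le u)$, and therefore $F_\eta(0)\ge\E\Lambda_s(\eta\|U\|/D_0)$. Thus, for $\|z\|\le2$,
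\[
K_\eta(z)\le M:=\Lambda_s(3)-\E\Lambda_s(\eta\|U\|/D_0).
\]
The stated bounds on $M$ follow from $\E\log\|U\|=-1/d$ and $\E\|U\|^s=d/(d+s)$.

Let $\sigma$ be the sign of a centered Gaussian field with covariance $e^{-K_\eta(x-y)/M}$. Then
\[
P(x,y)=\tfrac1\pi\arccos e^{-K_\eta(x-y)/M}.
\]
Suppose that $r=\|z\|\ge m$ and $(1+\epsilon)D_0r<\|z'\|\le2$. By \eqref{eq:sandwich},
\[
K_\eta(z')-K_\eta(z)\ge\int_{(1+\epsilon/4)r}^{(1+3\epsilon/4)r}u^{s-1}\,du\ge2^s\log\frac{1+3\epsilon/4}{1+\epsilon/4}\ge\frac{2^s\epsilon}4 .
\]
The function $u\mapsto\frac1\pi\arccos e^{-u}$ has derivative at least $1/(e\pi)>1/9$ on $(0,1]$, which gives the margin.
\end{proof}

The second construction uses only sign neurons.

\begin{theorem}\label{thm:deep}
Let $0<\epsilon\le1$.
\begin{enumerate}
\item If $X$ embeds in $L_\alpha$ with $\alpha=2^{1-\ell}$, then for every $m>0$ some sign feature of depth $\ell$ has positive margin at $(m,1+\epsilon)$.
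\item If $X$ embeds in $L_0$ and $m\le m_0(X,\epsilon)$, then some sign feature of depth $\ell=1+\lceil\log_2\log\frac2m\rceil$ has margin $c_0\epsilon/\log\frac2m$ at $(m,1+\epsilon)$, where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\xi$ be a random functional of dual norm one, let $0<\lambda\le1$, and let $W$ be a large integer. The first layer consists of the $W$ neurons $\sign(\xi(x)-b)$ with $b$ equally spaced in $[-1/\lambda,1/\lambda]$. It is followed by $\ell-1$ fully connected layers of width $W$ with standard Gaussian weights. The feature is a uniformly chosen neuron of the last layer.

Two points $x,y\in B$ disagree on a fraction $\lambda|\xi(x-y)|/2+O(1/W)$ of the first layer. Given the fraction $\rho$ in one layer, the fraction in the next has mean $\Gamma(\rho)$ and variance at most $1/W$. Since $\Gamma$ is uniformly continuous, $P(x,y)$ converges uniformly as $W\to\infty$ to $\bar P(x-y)$, where
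\[
\bar P(z)=\E\,\Gamma_{\ell-1}\bigl(\lambda|\xi(z)|/2\bigr)
\]
and $\Gamma_k$ is the $k$-fold composition of $\Gamma$. It is therefore enough to find a margin for $\bar P$.

(i) By L\'evy's representation of subspaces of $L_\alpha$ \cite[Section 6.1]{KolBook}, we can choose $\xi$ so that $\E|\xi(z)|^\alpha$ is a positive multiple of $\|z\|^\alpha$. The ratio $\Gamma_{\ell-1}(\rho)/\rho^\alpha$ has a positive limit as $\rho\to0$. Hence, for some $c_1>0$, we have $\bar P(z)=(c_1+o(1))\lambda^\alpha\|z\|^\alpha$ as $\lambda\to0$, uniformly for $\|z\|\le2$. A small enough $\lambda$ gives a positive margin.

(ii) Take $\xi$ and $c$ from \eqref{eq:L0}, and note that $c\ge0$. Put $\alpha=2^{1-\ell}$, so that $\frac12<\alpha\log\frac2m\le1$, and let $\lambda=e^{-1/\alpha}$. Define
\[
Q(v)=\Gamma_{\ell-1}(e^{v/\alpha}),\qquad v(z)=-1+\alpha\Bigl(\log\frac{\|z\|}2-c\Bigr),\qquad Y_z=\log\frac{|\xi(z)|}{\|z\|}+c .
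\]
Then $\bar P(z)=\E Q(v(z)+\alpha Y_z)$ and $\E Y_z=0$. For $m\le\|z\|\le2$ and small $m$, we have $v(z)\in[-3,-1]$ and $v(z)+\alpha Y_z\le-1$.

The variables $Y_z$ are uniformly integrable. Indeed, they are bounded above by $c$, and on the unit sphere of $X$ the continuous functions $z\mapsto\E\max\{\log|\xi(z)|,-T\}$ decrease to the constant $-c$ as $T\to\infty$. By Dini's theorem they do so uniformly.

By Lemma~\ref{lem:Q}, $|Q'|$ and $|Q''|$ are bounded on $(-\infty,-1]$ by an absolute constant. Taylor's formula now gives, uniformly in $z$ as $m\to0$,
\[
|\bar P(z)-Q(v(z))|\le C\,\E\min\{\alpha^2Y_z^2,\alpha|Y_z|\}=o(\alpha).
\]
The same lemma gives $Q'\ge c_2$ on $[-3,-1]$ for an absolute $c_2>0$. So if $\|z\|\ge m$ and $(1+\epsilon)\|z\|<\|z'\|\le2$, then $\bar P(z')-\bar P(z)\ge c_2\alpha\log(1+\epsilon)-o(\alpha)$, as required.
\end{proof}

When $s<-d/2$, Theorem~\ref{thm:field} asks for more bits per point than there are points. The third construction avoids sampling error by using exactly orthogonal vectors.

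\begin{theorem}\label{thm:hadamard}
For every $X$, $D>1$ and $\tau>0$, we have $N_X(m,D)=O_{d,D,\tau}(m^{-d-\tau})$ for $m\le1$.
\end{theorem}

\begin{proof}
Put $a=D^{1/3}$ and let $\lambda>0$ be small, with $1-2\lambda\ge1/a$ and hence $1+2\lambda\le a$. Let $r$ range over the numbers $2a^{-i}$, $i\ge0$, that are at least $m$. For each $r$ choose a maximal $\lambda r$-separated set $T_r\subset B$, and for $x\in B$ let $x_r\in T_r$ be a point within $\lambda r$ of $x$. Let $W_r$ be the least power of two that is at least $(3/\lambda r)^{d+\tau}$. Then $W_r\ge|T_r|$.

Join two distinct points of $T_r$ if their distance is at most $r$. This graph has degree at most $(3/\lambda)^d$, so its edges can be partitioned into $\chi=\lceil2(3/\lambda)^d\rceil$ matchings, some possibly empty. For each matching, assign rows of a Hadamard matrix of order $W_r$ to the points of $T_r$ so that two distinct points receive the same row exactly when they are matched. Let $\varphi(x)$ be the concatenation of the rows assigned to $x_r$, over all $r$ and all matchings. Its length is $\chi\sum_rW_r=O(m^{-d-\tau})$, and
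\begin{equation}\label{eq:had}
\langle\varphi(x),\varphi(y)\rangle=\sum_{r:\ \|x_r-y_r\|\le r}W_r\ +\ (\chi-1)\sum_{r:\ x_r=y_r}W_r .
\end{equation}

Suppose that $\rho=\|x'-y'\|>D\|x-y\|\ge Dm$, and let $r^*$ be the scale in $[\rho/a^2,\rho/a)$. For $r\ge r^*$ we have $\|x_r-y_r\|\le r/a+2\lambda r\le r$. For $r\le r^*$ we have $\|x'_r-y'_r\|>ar-2\lambda r\ge r$. So the first term of \eqref{eq:had} is larger for $(x,y)$ than for $(x',y')$ by at least $W_{r^*}\ge(3/\lambda\rho)^{d+\tau}$.

The equality $x'_r=y'_r$ forces $r\ge\rho/2\lambda$. Summing a geometric series, the second term of \eqref{eq:had} for $(x',y')$ is at most $C\lambda^{-d}\rho^{-d-\tau}$, with $C$ independent of $\lambda$. For small $\lambda$ this is less than $W_{r^*}$. Hence $\langle\varphi(x),\varphi(y)\rangle>\langle\varphi(x'),\varphi(y')\rangle$, which is \eqref{eq:order}.
\end{proof}

\section{The limits on recovering $\|x-y\|$ from $\varphi(x)$ and $\varphi(y)$}\label{sec:limits}

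The lower bounds rest on one estimate, which controls how fast distances in a sketch can grow. We state it for maps defined on the whole ball. Let $\Phi$ be a measurable map from $B$ to a Hilbert space, taking finitely many values, and put
\[
h(x,y)=|\Phi(x)-\Phi(y)|^2,\qquad H(r)=\max\{h(x,y):\|x-y\|\le r\}.
\]
The function $H$ is nondecreasing and is constant on $[2,\infty)$. Dividing a segment into equal parts shows that
\begin{equation}\label{eq:subadd}
H(kr)\le k^2H(r)\qquad\text{for all integers }k\ge1 .
\end{equation}
We call $\Phi$ \emph{$(\mu,D)$-monotone} if $h(x,y)\ge H(\|x-y\|/D)$ whenever $\|x-y\|\ge\mu$.

\begin{theorem}\label{thm:growth}
Let $p>s_D(X)$ and $0<\theta<1$. There is a constant $C=C(X,D,p,\theta)$ such that every $(\mu,D)$-monotone map with $0<\mu<1$ satisfies
\[
H(\mu e^j)-H(\mu e^{j-1})\le Ce^{pj}H(\mu)\qquad\text{for all integers }1\le j\le(1-\theta)\log(1/\mu).
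\]
\end{theorem}

\begin{proof}
If $H(\mu)=0$ then $H\equiv0$ by \eqref{eq:subadd}, so we may normalize $H(\mu)=1$. Put $L=\log(1/\mu)$, $w_0=1$, and $w_j=H(\mu e^j)-H(\mu e^{j-1})$ for $j\ge1$. By \eqref{eq:subadd}, $w_j\le4e^{2j}$. We may therefore assume $L\ge2$, and then $w_j=0$ for $j\ge2L$. We will show that a failure of the theorem produces a $D$-admissible number $s\ge p$.

\medskip\noindent\emph{Step 1: choosing a scale.} Define the convex function
\[
\psi(j)=pj+\frac\kappa L\bigl(j-(1-\theta)L\bigr)_+^2,\qquad\kappa=\frac{8(2+|p|)}{\theta^2}.
\]
The quadratic term keeps the chosen scale away from the diameter of $B$, because it gives $\psi(j)\ge2j$ for $(1-\theta/2)L\le j\le2L$. It suffices to bound $\max_{j\ge0}w_je^{-\psi(j)}$. Suppose that this maximum tends to infinity along a sequence of maps, and let $J$ be an index at which it is attained. The limits in Steps 1 and 2 are along this sequence, and we pass to subsequences freely.

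The bound $w_j\le4e^{2j}$ forces $J\to\infty$ and, eventually, $J<(1-\theta/2)L$. Hence $L\to\infty$ and $t:=\mu e^J\to0$. The slopes $\psi'(J)$ lie in $[p,p+\kappa]$, so we may assume that they converge to some $s\ge p$. By the choice of $J$, we have $w_{J+i}/w_J\le e^{\psi(J+i)-\psi(J)}$. Since $\psi'\ge p$ and $\psi'$ is $(2\kappa/L)$-Lipschitz, it follows that
\begin{equation}\label{eq:ratios}
\limsup\frac{w_{J+i}}{w_J}\le e^{si}\quad\text{for each fixed }i\in\mathbb Z,\qquad\frac{w_{J+i}}{w_J}\le e^{pi}\quad\text{for }-J\le i\le0 .
\end{equation}
As $p>-d$, we can fix $\beta$ with $\max\{0,-p\}<\beta<d$.

\medskip\noindent\emph{Step 2: a translation-invariant limit.} Put
\[
\tilde H(r)=\frac{H(tr)-H(t)}{w_J},\qquad\tilde h(x,y)=\frac{h(x,y)-H(t)}{w_J}.
\]
We claim that for each $R\ge1$ there is a constant $C_R$ such that, eventually,
\begin{equation}\label{eq:dom}
|\tilde h(x,y)|\le C_R\,r^{-\beta}\qquad\text{whenever }r=\|x-y\|/t\in(0,R].
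\end{equation}
For the upper bound, $\tilde h(x,y)\le\tilde H(R)$, which is bounded by \eqref{eq:ratios}. For the lower bound, suppose first that $r\ge De^{-J}$. Monotonicity and the second part of \eqref{eq:ratios} give $\tilde h(x,y)\ge\tilde H(r/D)\ge-Cr^{-\beta}$. If $r<De^{-J}$, then $h\ge0$ gives
\[
\tilde h(x,y)\ge-\frac{H(t)}{w_J}=-\sum_{i=-J}^0\frac{w_{J+i}}{w_J}\ge-Ce^{\beta J}\ge-C'r^{-\beta}.
\]
This proves \eqref{eq:dom}.

For $\|z\|\le1/2t$, let $\tilde F(z)$ be the average of $\tilde h(y+tz,y)$ over $y\in\frac12B$. Let $f$ be bounded and compactly supported, with $\int f=0$. For small $t$ and each $y\in\frac12B$,
\[
\iint\tilde h(y+ta,y+tb)f(a)f(b)\,da\,db=-\frac2{w_J}\Bigl|\int\Phi(y+ta)f(a)\,da\Bigr|^2\le0 .
\]
Now average over $y$. The sets $\frac12B$ and $\frac12B+tb$ differ by a set of volume $O(t)$. So by \eqref{eq:dom}, the average of $\tilde h(y+ta,y+tb)$ is $\tilde F(a-b)+O(t\|a-b\|^{-\beta})$. Since $\beta<d$, we obtain
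\begin{equation}\label{eq:almost}
\iint\tilde F(a-b)f(a)f(b)\,da\,db\le O(t).
\end{equation}

By \eqref{eq:ratios} and Helly's selection theorem, we may assume that $\tilde H$ converges pointwise on $(0,\infty)$ to a nondecreasing function $H_*$. By \eqref{eq:dom}, we may assume that $\|z\|^\beta\tilde F(z)$ converges weak$^*$ in $L_\infty$ of every ball to a function $\|z\|^\beta F(z)$. Then $F$ has negative type by \eqref{eq:almost}. Monotonicity gives $\tilde H(\|z\|/D)\le\tilde F(z)\le\tilde H(\|z\|)$ for $\|z\|\ge e^{-J}$. So, for a suitable Borel representative of $F$,
\begin{equation}\label{eq:limit}
H_*(\|z\|/D)\le F(z)\le H_*(\|z\|)\qquad\text{for all }z\ne0 .
\end{equation}
Moreover $H_*(e^i)-H_*(e^{i-1})\le e^{si}$ for all $i\in\mathbb Z$, with equality for $i=0$.

\medskip\noindent\emph{Step 3: a homogeneous limit.} For $0<\eta<s+\beta$ let
\[
\omega(u)=u^{-s}e^{-\eta|\log u|},\qquad Z=\int_0^\infty\omega\,dH_* .
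\]
The bounds on the increments of $H_*$ show that $0<Z<\infty$. For all $u,v>0$,
\begin{equation}\label{eq:omega}
e^{-\eta|\log v|}\le\frac{\omega(u/v)}{v^s\,\omega(u)}\le e^{\eta|\log v|}.
\end{equation}
Define
\begin{align*}
A_\eta(r)&=\frac1Z\int_0^\infty\bigl(H_*(ur)-H_*(u)\bigr)\,\omega(u)\frac{du}u,\\
\mathcal E_\eta(z)&=\frac1Z\int_0^\infty\bigl(H_*(u\|z\|)-F(uz)\bigr)\,\omega(u)\frac{du}u .
\end{align*}
Each integrand has constant sign. By Fubini's theorem,
\[
A_\eta(r)=\int_1^r\Bigl(\frac1Z\int_0^\infty\omega(u/v)\,dH_*(u)\Bigr)\frac{dv}v .
\]
So \eqref{eq:omega} shows that $A_\eta(r)\to\Lambda_s(r)$ as $\eta\to0$, and that $|A_\eta(r)|\le C_Rr^{-\beta}$ on $(0,R]$. In particular, $A_\eta(\|z\|)\to\Lambda_s(\|z\|)$ locally in $L_1$.

Let $b_\eta$ be the restriction of $\mathcal E_\eta$ to the unit sphere of $X$. By \eqref{eq:limit}, $0\le b_\eta\le-A_\eta(1/D)$. Along a sequence $\eta\to0$, the functions $b_\eta$ therefore converge weak$^*$ to a function $b$ with $0\le b\le-\Lambda_s(1/D)$. A change of variables and \eqref{eq:omega} show that $\mathcal E_\eta(z)$ is within a factor $e^{\eta|\log\|z\||}$ of $\|z\|^sb_\eta(z/\|z\|)$. The difference between these two functions thus tends to zero locally in $L_1$.

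Finally,
\[
A_\eta(\|z\|)-\mathcal E_\eta(z)=\frac1Z\int_0^\infty\bigl(F(uz)-H_*(u)\bigr)\,\omega(u)\frac{du}u ,
\]
and the integral of the absolute value is at most $|A_\eta(\|z\|)|+\mathcal E_\eta(z)$, which is locally integrable. Dilations and added constants preserve negative type, so the left side has negative type. Letting $\eta\to0$, so does
\[
\Lambda_s(\|z\|)-\|z\|^s\,b(z/\|z\|).
\]
Replacing $b$ by its even part does not change the quadratic form. By \eqref{eq:gauge}, $s$ is $D$-admissible. This contradicts $s\ge p>s_D(X)$.
\end{proof}

To apply the theorem to a finite set, we extend its sketch to the ball by rounding.

\begin{lemma}\label{lem:round}
Let $1\le D<D'$. There is an integer $k_0$ such that the following holds for all small $m$, with $\mu=k_0m$. If $S$ is a maximal $m$-separated subset of $B$, then any map $\varphi$ from $S$ to a Hilbert space that satisfies \eqref{eq:order} extends to a $(\mu,D')$-monotone map $\Phi$ with the same range and with $H(\mu)>0$.
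\end{lemma}

\begin{proof}
Let $\bar x$ be a nearest point of $S$ to $x$, with ties broken by a fixed order. Then $\|x-\bar x\|\le m$. Put $\Phi(x)=\varphi(\bar x)$, and choose $k_0$ so that $r-2m>D(r/D'+2m)$ for all $r\ge k_0m$.

Suppose that $\|x'-y'\|=r\ge\mu$ and $\|x-y\|\le r/D'$. Then $\|\bar x'-\bar y'\|>D\|\bar x-\bar y\|$. Either $\bar x=\bar y$ or \eqref{eq:order} applies, and in both cases $h(x',y')\ge h(x,y)$. So $\Phi$ is $(\mu,D')$-monotone.

Rounding two points at distance $3m$, and two at distance $2$, gives pairs of distinct points of $S$ at distances at most $5m$ and at least $2-2m$. By \eqref{eq:order}, $\varphi$ is not constant when $m$ is small. Then $H(\mu)>0$ by \eqref{eq:subadd}.
\end{proof}

We can now prove the two theorems on the length of sketches.

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
For the upper bound, $s=\min\{s_{D_0}(X),0\}$ is $D_0$-admissible by Lemma~\ref{lem:scale}. An $m$-separated set has $\log n=O(\log(1/m))$. So Theorem~\ref{thm:field}, with $\epsilon=\min\{1,D/D_0-1\}$, and Lemma~\ref{lem:margin} give $N_X(m,D)\le m^{2s-o(1)}$. Theorem~\ref{thm:hadamard} gives $N_X(m,D)\le m^{-d-o(1)}$.

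For the lower bound we may assume $\gamma_D(X)>0$. Fix $0<q<\gamma_D(X)/2$ and $0<\theta<\frac12$. Then $2q<d$, and by right-continuity there is $D'>D$ with $s_{D'}(X)<-q$. Let $\varphi:S\to\R^N$ be a $D$-sketch of a maximal $m$-separated set, with $m$ small, and take $\Phi$ and $\mu$ from Lemma~\ref{lem:round}. The constants below do not depend on $m$ or $\varphi$.

Fix a vector $v$ with $\|v\|=D'\mu$. Put $R=\mu^{2\theta}$ and let $T$ be a maximal $4\|v\|$-separated subset of $RB$, so that $|T|\ge c(R/\mu)^d$. For $x\in T$ let
\[
u_x=\Phi(x+v)-\Phi(x)\in\R^N .
\]
By monotonicity, $|u_x|^2\ge H(\mu)>0$. For distinct $x,y\in T$ at distance $r$,
\[
2\langle u_x,u_y\rangle=h(x+v,y)+h(x,y+v)-h(x,y)-h(x+v,y+v).
\]
All four pairs are at distance between $r/2$ and $2r$, so all four values of $h$ lie between $H(r/2D')$ and $H(2r)$. We have $r/2D'\ge2\mu$ and $2r\le4R\le\mu^\theta/e$. Theorem~\ref{thm:growth} with $p=-q$, summed over a bounded number of indices, gives
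\[
|\langle u_x,u_y\rangle|\le H(2r)-H(r/2D')\le C(\mu/r)^qH(\mu).
\]

Let $G$ be the Gram matrix of the unit vectors $u_x/|u_x|$. Its diagonal entries are $1$, and its other entries satisfy $|G_{xy}|\le C(\mu/\|x-y\|)^q$. At most $C2^{id}$ points of $T$ lie within $2^i\mu$ of a given point. Since $2q<d$, summing over dyadic shells gives $\sum_yG_{xy}^2\le C(R/\mu)^{d-2q}$ for each $x$. The Cauchy--Schwarz inequality for the eigenvalues of $G$ now yields
\[
N\ge\operatorname{rank}G\ge\frac{(\tr G)^2}{\tr G^2}\ge\frac{|T|}{C(R/\mu)^{d-2q}}\ge c\,(R/\mu)^{2q}\ge c'm^{-2q(1-2\theta)} .
\]
Let $\theta\to0$ and $q\to\gamma_D(X)/2$. The remaining assertions follow because $D\mapsto\gamma_D(X)$ is monotone and right-continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
If $X$ embeds in $L_0$, then $0$ is $1$-admissible by Lemma~\ref{lem:standard}. Part (i) follows from Lemma~\ref{lem:margin}, applied to Theorem~\ref{thm:field} and to Theorem~\ref{thm:deep}(ii). If $X$ does not embed in $L_0$, then Lemmas~\ref{lem:scale} and~\ref{lem:standard} give $s_{1+\epsilon}(X)<0$ for some $\epsilon>0$. Part (ii) follows from Theorem~\ref{thm:exponent}.
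\end{proof}

For the theorem on depth we need a lower bound on growth. The next lemma gives one for every architecture, with no loss in the constant.

\begin{lemma}\label{lem:segment}
Let $x_0,\dots,x_k$ be points of $B$ that lie in this order on a line. Every sign feature of depth $\ell$ satisfies
\[
\frac1k\sum_{i=1}^kP(x_{i-1},x_i)\le k^{-2^{1-\ell}}\,P(x_0,x_k).
\]
\end{lemma}

\begin{proof}
The inequality is linear in $P$, so we may condition on everything except the Gaussian weights. For a non-input neuron $j$ and a set $\Delta$ of neurons, let $a_j(\Delta)$ be the fraction of the total variance of the weights entering $j$ that comes from neurons in $\Delta$.

Fix two points, and let $\Delta$ be the set of neurons on which they disagree. Process the neurons in topological order. Given all earlier weights, the two weighted sums at $j$ are Gaussian with correlation $1-2a_j(\Delta)$. So $j\in\Delta$ with conditional probability $\Gamma(a_j(\Delta))$. We can therefore generate $\Delta$, with the correct distribution, from independent uniform variables $U_j\in[0,1]$ by the rule
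\[
j\in\Delta\iff U_j<\Gamma(a_j(\Delta)).
\]

Let $I$ be an independent uniform index in $\{1,\dots,k\}$. Use the same variables $U_j$ to generate $\Delta$ for the pair $(x_0,x_k)$ and $\Delta'$ for the pair $(x_{I-1},x_I)$. An input neuron changes value at most once along the line. So it can belong to $\Delta'$ only if it belongs to $\Delta$, and then it does so with probability $1/k$. Since the rule is monotone, $\Delta'\subset\Delta$.

Now condition on $\Delta$. The variables $I$ and $U_j$ remain independent, $I$ remains uniform, and for each non-input $j\in\Delta$ the variable $U_j$ is uniform on $[0,\Gamma(a_j(\Delta)))$. We claim that $\prob(j\in\Delta'\mid\Delta)\le k^{-2^{1-i}}$ for every $j\in\Delta$ of depth at most $i$. This holds for input neurons. For any other $j\in\Delta$, the quantity $a_j(\Delta')$ is determined by $I$ and the variables of earlier neurons. The function $\Gamma(\rho)/\sqrt\rho$ is increasing because $\arcsin$ is convex on $[0,1]$. Together with Jensen's inequality, this gives
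\[
\prob(j\in\Delta'\mid\Delta)=\E\Bigl[\frac{\Gamma(a_j(\Delta'))}{\Gamma(a_j(\Delta))}\Bigm|\Delta\Bigr]\le\Bigl(\frac{\E[a_j(\Delta')\mid\Delta]}{a_j(\Delta)}\Bigr)^{1/2}\le\bigl(k^{-2^{2-i}}\bigr)^{1/2},
\]
where the last step is the claim for depth $i-1$. This proves the claim by induction. Apply it to the output neuron and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Part (i) follows from Theorem~\ref{thm:deep}(i) and Lemma~\ref{lem:margin}.

(ii) If $X$ does not embed in $L_\alpha$, then Lemmas~\ref{lem:scale} and~\ref{lem:standard} give $s_D(X)<\alpha$ for some $D>1$. Given any $D$ with $s_D(X)<\alpha$, choose $D'>D$ and $p$ with $\max\{s_{D'}(X),0\}<p<\alpha$. Fix a unit vector $z_0$. Let $S$ be a maximal $m$-separated subset of $B$ containing $B\cap m\mathbb Zz_0$, where $m$ is small in terms of $X$, $D$, $D'$, $p$ and $\alpha$ only.

Suppose that $N$ independent copies of a feature $\sigma$ of depth $\ell$ form a $D$-sketch of $S$ with probability greater than $1/2$. Take pairs of distinct points of $S$ with $\|x'-y'\|>D\|x-y\|$. The Hamming distance for $(x',y')$ minus that for $(x,y)$ is a sum of independent, identically distributed variables in $\{-1,0,1\}$. If $P(x',y')\le P(x,y)$, the value $1$ is no more likely than $-1$, and the sum is positive with probability at most $1/2$. Hence $P(x',y')>P(x,y)$.

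Since $P(x,y)=\frac14\E(\sigma(x)-\sigma(y))^2$, the map $x\mapsto\sigma(x)/2$ from $S$ into $L_2$ satisfies \eqref{eq:order}. Extend it by Lemma~\ref{lem:round}, so that $h=P$ on $S\times S$. Summing the bounds of Theorem~\ref{thm:growth} with $\theta=\frac12$ gives
\[
H(r)\le C(r/\mu)^pH(\mu)\qquad\text{for }\mu\le r\le\sqrt\mu/e .
\]
Let $k=\lfloor\mu^{-1/3}\rfloor$ and $x_i=i\lceil D'\rceil\mu z_0\in S$ for $0\le i\le k$. By monotonicity, $P(x_{i-1},x_i)\ge H(\mu)$ for each $i$. Lemma~\ref{lem:segment} then gives
\[
k^\alpha H(\mu)\le P(x_0,x_k)\le H(k\lceil D'\rceil\mu)\le C'k^pH(\mu).
\]
Here $H(\mu)>0$, and $C'$ does not depend on $\sigma$, $N$ or $m$. As $p<\alpha$, this is false for small $m$.

(iii) Let $k=\lfloor1/(2Dm)\rfloor$, which we may assume to be positive, and let $x_i=i(\lfloor D\rfloor+1)mz_0\in S$ for $0\le i\le k$. Consecutive points $x_i$ are more than $Dm$ apart, so by \eqref{eq:order} a $D$-sketch gives them different codes. Their expected Hamming distance is therefore at least $1/2$. By Lemma~\ref{lem:segment}, applied to each coordinate, its average over $i$ is at most $Nk^{-\alpha}$.
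\end{proof}

\appendix
\section{Technical lemmas}\label{sec:appendix}

We use the following theorems of Schoenberg \cite{Sch}. A symmetric kernel $K$ that vanishes on the diagonal is a squared Hilbert distance if and only if $\sum c_ic_jK(x_i,x_j)\le0$ whenever $\sum c_i=0$. In that case $e^{-tK}$ is positive definite for $t>0$, and $K^a$ is a squared Hilbert distance for $0<a\le1$.

\begin{lemma}\label{lem:scale}
\leavevmode
\begin{enumerate}
\item If $F=\Lambda_s\circ\nu$ has negative type and $K_\eta$ is defined by \eqref{eq:mollify}, then $K_\eta$ is continuous and $K_\eta(x-y)$ is a squared Hilbert distance.
\item There is a largest $D$-admissible number $s_D(X)$, and it is at most $2$. It is nondecreasing and right-continuous in $D\ge1$.
\item If $s>0$ is $D$-admissible, then so is every $s'\in[0,s]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $F_\eta$ is even. It is continuous, being the convolution of $F$ with a bounded, compactly supported function. Given numbers $c_i$ with sum zero, apply the definition of negative type to $f=\sum c_if_i$, where $f_i$ is the uniform density on $x_i+\eta B$. This gives $\sum c_ic_jF_\eta(x_i-x_j)\le0$.

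(ii) By (i), $K_\eta(kz)\le k^2K_\eta(z)$ for positive integers $k$. Together with \eqref{eq:sandwich}, which holds for all $s$, this forces $s\le2$. The set of admissible numbers is nonempty, by Lemma~\ref{lem:standard} and the known embedding of $X$ in $L_{3-d}$, and it grows with $D$.

It remains to prove a closure property. Suppose that $s_k$ is $D_k$-admissible, $s_k\to s>-d$ and $D_k\to D$. The corresponding functions $b_k$ in \eqref{eq:gauge} are uniformly bounded, so a subsequence converges weak$^*$ to some $b$ with $0\le b\le-\Lambda_s(1/D)$. The functions $\Lambda_{s_k}(\|z\|)$ and $\|z\|^{s_k}$ converge locally in $L_1$. So negative type passes to the limit, and $s$ is $D$-admissible. This gives both the existence of the maximum and right-continuity.

(iii) For $0<s'<s$ the function $(sK_\eta)^{s'/s}$ has negative type, and it converges locally in $L_1$ to $\nu^{s'}$ as $\eta\to0$. So $s'$ is admissible. The case $s'=0$ follows from the closure property.
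\end{proof}

\begin{lemma}\label{lem:standard}
For $-d<s\le2$, the space $X$ embeds in $L_s$ if and only if $s$ is $1$-admissible.
\end{lemma}

\begin{proof}
For $s>0$ this is the theorem of Bretagnolle, Dacunha-Castelle and Krivine \cite{BDK}. Let $s\le0$ and $F=\Lambda_s(\|\cdot\|)$. An embedding implies that $F$ has negative type. For $s<0$ this is immediate. For $s=0$ it follows from \eqref{eq:L0}, because $\log|\xi(\cdot)|$ is the limit as $a\downarrow0$ of the functions $\Lambda_a(|\xi(\cdot)|)$, which have negative type.

Conversely, suppose that $F$ has negative type. By approximation, $\langle\hat F,|\hat f|^2\rangle\le0$ for all Schwartz functions $f$ with mean zero. Every nonnegative test function supported away from the origin is a limit of such $|\hat f|^2$, so $\hat F\le0$ away from the origin. For $s=0$, this condition is equivalent to embedding in $L_0$ by \cite[Theorem 3.1]{KKYY}. For $s<0$, it says that the Fourier transform of $\|z\|^s$ is nonnegative away from the origin. Smoothly cutting off a test function within distance $\eta$ of the origin changes its pairing with this transform by $O(\eta^{-s})$, by homogeneity. So the transform is nonnegative everywhere.
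\end{proof}

\begin{lemma}\label{lem:Q}
There is an absolute constant $C$ such that, for all $k\ge0$ and $v\le-1$, the function $Q(v)=\Gamma_k(e^{2^kv})$ satisfies $e^v/C\le Q'(v)\le Ce^v$ and $|Q''(v)|\le Ce^v$.
\end{lemma}

\begin{proof}
Let $\rho_j=\Gamma_j(e^{2^kv})$ for $0\le j\le k$, so that $Q=\rho_k$. From $\frac2\pi\sqrt\rho\le\Gamma(\rho)\le\sqrt\rho$ we get
\[
(2/\pi)^2e^{2^{k-j}v}\le\rho_j\le e^{2^{k-j}v}\le1/e .
\]
We have $\rho\Gamma'(\rho)/\Gamma(\rho)=\tau(\rho)/2$, where $\tau(\rho)=\sqrt{\rho/(1-\rho)}\big/\arcsin\sqrt\rho$. The function $\tau$ is smooth on $[0,1/e]$, with $\tau\ge1$ and $\tau(0)=1$. Since $\sum_j\rho_j\le\sum_{i\ge0}e^{-2^i}$, the products $T_j=\prod_{i<j}\tau(\rho_i)$ lie in $[1,C]$. The chain rule gives $(\log\rho_j)'=2^{k-j}T_j$. In particular $Q'=QT_k$, which proves the first claim. Also
\[
|(\log T_k)'|\le C\sum_{j<k}2^{k-j}\rho_j\le C\sum_{i\ge1}2^ie^{-2^i},
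\]
and $Q''=Q'\cdot\bigl(T_k+(\log T_k)'\bigr)$. This proves the second claim.
\end{proof}

\begin{lemma}\label{lem:lq}
If $2<q<\infty$ and $s_D(\ell_q^d)\ge0$, then $D\ge c\,d^{1/2-1/q}/\sqrt q$ for an absolute constant $c>0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scale}, $0$ is $D$-admissible. Define $F_\eta$ and $K_\eta$ by \eqref{eq:mollify} with $s=0$. By Bochner's theorem, $e^{-tK_\eta}$ is the characteristic function of a random vector $\zeta$. Let $G$ be a standard Gaussian vector and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. By convexity,
\[
\E e^{-tK_\eta(G)}=\E e^{-|\zeta|^2/2}\le\frac1d\sum_i\E e^{-d\zeta_i^2/2}=\frac1d\sum_i\E e^{-tK_\eta(\sqrt d\,G_i\mathbf e_i)} .
\]
Comparing derivatives at $t=0$ gives $\E F_\eta(G)\ge\frac1d\sum_i\E F_\eta(\sqrt d\,G_i\mathbf e_i)$. The left side is at most $\log(\E\|G\|_q+2\eta)$. The right side is at least $\log(\sqrt d/D)+\E\log|G_1|$, because $\nu(z)\ge|z_i|/D$ and $|G_1+a|$ stochastically dominates $|G_1|$ for every $a$. Let $\eta\to0$ and use $\E\|G\|_q\le\sqrt q\,d^{1/q}$.
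\end{proof}

\end{document}
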